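# A Short Proof of Root-n Consistency for the Adaptive Naive Bayes Kernel Machine Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive naive Bayes kernel machine method estimates the effect of each gene-set by ridge logistic regression on kernel principal components. Minnier, Yuan, Liu and Cai (2015) proved that this estimator is root-n consistent for kernels of finite rank, by tracking errors in the empirical eigenvectors through the likelihood and the Nyström extension. We give a proof in which none of these errors needs to be bounded. With probability tending to one, the estimated features are exactly an orthogonal transformation of the true features, and the fitted function is unaffected by that transformation. A one-dimensional concavity inequality then gives the rate. The only probabilistic tools are the law of large numbers and Chebyshev's inequality. The proof allows repeated eigenvalues, unbounded kernels and data-dependent tuning. The same inequality also yields the companion theorem on gene-set selection.

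**Keywords:** Concavity; Gene-set analysis; Kernel PCA; Logistic regression; Orthogonal invariance; Root-n consistency

## 1. INTRODUCTION

Genetic risk prediction requires combining many markers whose effects may be weak and non-linear. Minnier et al. (2015) addressed this problem in two stages. A logistic kernel machine is first fitted to each gene-set after kernel principal component analysis (PCA), and the fitted functions are then reweighted by the LASSO. Their main theorem states that the first-stage estimator converges in $L_2$ at rate $n^{-1/2}$ when the kernel has finite rank.

Their proof, the only one we know for this estimator, has four parts. It recovers the rank using Koltchinskii and Giné (2000), and bounds the error of the estimated basis by eigenvector perturbation. It then expands the likelihood with this perturbed design, and finally bounds the error of the Nyström extension.

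Related results cover neighboring problems. Dicker et al. (2017) obtained parametric rates for bounded kernels of finite rank under squared loss. Bach (2010) analyzed ridge logistic regression with bounded inputs through a bound on third derivatives, and reduced the untruncated kernel problem to a linear one. Locating a maximizer by concavity is classical (Fahrmeir and Kaufmann 1985; Hjort and Pollard 1993). Recent versions based on a gradient bound and a local Hessian bound appear in Chardon et al. (2024, Section 4.1) and Lerasle and Roche (2026, Lemma 3.1).

Our proof combines this localization principle with the duality between Gram and second-moment matrices that underlies kernel PCA and its Nyström extension (Schölkopf et al. 1998; Bengio et al. 2004). Neither idea is new. The simplification comes from two observations. First, the ridge fit does not depend on the orthonormal coordinates in which it is computed, so the perturbation and Nyström analyses can be omitted. Second, a single average of independent matrices bounds the curvature of the likelihood on a whole ball, so no Taylor remainder or uniform convergence argument is needed. We use no result from the papers cited.

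Section 2 specifies the model, Sections 3 and 4 define the two stages, and Section 5 discusses the scope of the argument. The theorems and their proofs are in Appendix A.

## 2. THE NAIVE BAYES KERNEL MACHINE MODEL

The data are $n$ independent copies of $(Y,\mathbf Z^{(1)},\dots,\mathbf Z^{(M)})$, where $Y\in\{0,1\}$, $\mathbf Z^{(m)}$ contains the markers of the $m$th gene-set, and $M$ is fixed. Write $g(s)=1/(1+e^{-s})$, and let $\|\cdot\|_2$ be the Euclidean norm. We drop the superscript $(m)$ when discussing one gene-set. Each set follows the model

$$
P(Y=1\mid \mathbf Z)=g\{a_0+h(\mathbf Z)\},\qquad h\in\mathcal H_k, \tag{1}
$$

where $\mathcal H_k$ is the reproducing kernel Hilbert space of a kernel $k$. As in Minnier et al. (2015), $k$ has finite rank $r$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$ and eigenfunctions $\varphi_j$ orthonormal in $L_2(P_{\mathbf Z})$. Setting $\psi=(\lambda_1^{1/2}\varphi_1,\dots,\lambda_r^{1/2}\varphi_r)^\top$, we have

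$$
k(\mathbf z,\mathbf z')=\psi(\mathbf z)^\top\psi(\mathbf z'),\qquad
E\,\psi(\mathbf Z)\psi(\mathbf Z)^\top=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r),\qquad
h=w_0^\top\psi
$$

for some $w_0\in\mathbb R^r$.

If $\mathcal H_k$ contains the constants, as it does for the polynomial and identity-by-state kernels, then (1) determines $h$ only up to a constant. Any consistency statement for $h$ therefore needs a convention, which the original statement leaves implicit. Let

$$
N=\{v\in\mathbb R^r: v^\top\psi(\mathbf Z)\text{ is almost surely constant}\},\qquad \Theta=\mathbb R\times N^\perp .
$$

We absorb the $N$-component of $w_0$ into the intercept, so that $\theta_0=(a_0,w_0)\in\Theta$. This selects the version of $h$ with the smallest $\mathcal H_k$ norm and places no restriction on the distribution of the data. When $h$ is already identifiable, $N=\{0\}$ and nothing changes.

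The naive Bayes assumption, needed only for the second stage, is that the gene-sets are independent given $Y$. By Bayes' rule it implies, for a constant $b_0$,

$$
P(Y=1\mid \mathbf Z^{(1)},\dots,\mathbf Z^{(M)})=g\Big\{b_0+\sum_{m=1}^M h^{(m)}(\mathbf Z^{(m)})\Big\}. \tag{2}
$$

## 3. KERNEL PCA ESTIMATION FOR ONE GENE-SET

Let $l_1\ge\dots\ge l_n$ be the eigenvalues of $\mathbf K_n=n^{-1}[k(\mathbf Z_i,\mathbf Z_j)]_{i,j\le n}$. Given $\rho\in(0,1]$, let $r_n$ be the least $s$ with $l_1+\dots+l_s\ge\rho\operatorname{tr}\mathbf K_n$. Put $\mathbf D=\operatorname{diag}(l_1,\dots,l_{r_n})$, and let the columns of $\mathbf U$ be any corresponding orthonormal eigenvectors. The Nyström features are

$$
\hat\psi(\mathbf z)=n^{-1/2}\mathbf D^{-1/2}\mathbf U^\top[k(\mathbf z,\mathbf Z_1),\dots,k(\mathbf z,\mathbf Z_n)]^\top .
$$

This is equation (5) of Minnier et al. (2015). At the sample points it gives the principal component design $n^{1/2}\mathbf U\mathbf D^{1/2}$.

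Write $\ell(y,s)=ys-\log(1+e^s)$ for the logistic log-likelihood. For $\tau\ge0$, the estimator is $\hat h=\hat\beta^\top\hat\psi$, where $(\hat a,\hat\beta)$ maximizes

$$
\sum_{i=1}^n\ell\{Y_i,\,a+\beta^\top\hat\psi(\mathbf Z_i)\}-\tau\|\beta\|_2^2 . \tag{3}
$$

Ties, which are possible only when $\tau=0$, are resolved in favor of the smallest $\|\beta\|_2$. Appendix A.1 shows that $\hat h$ is root-n consistent.

## 4. COMBINING THE GENE-SETS

The second-stage estimator $(\hat b,\hat\gamma)$ maximizes

$$
Q(b,\gamma)=\sum_{i=1}^n\ell\Big\{Y_i,\,b+\sum_{m=1}^M\gamma_m\hat h^{(m)}(\mathbf Z_i^{(m)})\Big\}-\tau_2\sum_{m=1}^M|\gamma_m| .
$$

Let $\mathcal A=\{m:h^{(m)}\ne0\}$ index the informative sets. Minnier et al. (2015) sketched a proof that $P(\hat\gamma_{\mathcal A^c}=0)\to1$, appealing to the epi-convergence arguments of Knight and Fu (2000) and Zou (2006). Appendix A.2 gives a direct proof. It fits the informative sets alone and checks that this fit solves the full problem, a standard device known as the primal-dual witness construction (Wainwright 2009).

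## 5. DISCUSSION

The fitted function can converge even when the estimated basis does not. For the linear kernel with $\mathbf Z\sim N(0,I_2)$, the leading sample principal axis is uniformly distributed for every $n$, so $\hat\psi$ approaches no fixed basis. An argument based on convergence of $\hat\psi$ must treat repeated eigenvalues separately. The invariance argument covers them automatically.

The proof also needs no rate of convergence for the sample second-moment matrix, and hence no fourth moments. It uses only $E\,k(\mathbf Z,\mathbf Z)=\operatorname{tr}\Lambda<\infty$, which is part of the model. Its first step shows that any fixed threshold $\rho>1-\lambda_r/\operatorname{tr}\Lambda$ would serve in place of $\rho\to1$. Like the original theorem, the result concerns kernels of fixed finite rank.

## References

- Bach F. Self-concordant Analysis for Logistic Regression. *Electronic Journal of Statistics*. 2010; 4:384–414.
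- Bengio Y, Delalleau O, Le Roux N, Paiement J, Vincent P, Ouimet M. Learning Eigenfunctions Links Spectral Embedding and Kernel PCA. *Neural Computation*. 2004; 16:2197–2219.
- Chardon H, Lerasle M, Mourtada J. Finite-sample Performance of the Maximum Likelihood Estimator in Logistic Regression. 2024. arXiv:2411.02137.
- Dicker L, Foster D, Hsu D. Kernel Ridge vs. Principal Component Regression: Minimax Bounds and the Qualification of Regularization Operators. *Electronic Journal of Statistics*. 2017; 11:1022–1047.
- Fahrmeir L, Kaufmann H. Consistency and Asymptotic Normality of the Maximum Likelihood Estimator in Generalized Linear Models. *The Annals of Statistics*. 1985; 13:342–368.
- Hjort N, Pollard D. Asymptotics for Minimisers of Convex Processes. Technical report, 1993. arXiv:1107.3806.
- Knight K, Fu W. Asymptotics for Lasso-Type Estimators. *The Annals of Statistics*. 2000; 28:1356–1378.
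- Koltchinskii V, Giné E. Random Matrix Approximation of Spectra of Integral Operators. *Bernoulli*. 2000; 6:113–167.
- Lerasle M, Roche A. Finite Sample Behavior of the Maximum Likelihood Estimator in the Poisson Model under Gaussian Design. 2026. arXiv:2609.34757.
- Minnier J, Yuan M, Liu JS, Cai T. Risk Classification with an Adaptive Naive Bayes Kernel Machine Model. *Journal of the American Statistical Association*. 2015; 110:393–404.
- Schölkopf B, Smola A, Müller K-R. Nonlinear Component Analysis as a Kernel Eigenvalue Problem. *Neural Computation*. 1998; 10:1299–1319.
- Wainwright M. Sharp Thresholds for High-Dimensional and Noisy Sparsity Recovery Using $\ell_1$-Constrained Quadratic Programming (Lasso). *IEEE Transactions on Information Theory*. 2009; 55:2183–2202.
- Zou H. The Adaptive Lasso and Its Oracle Properties. *Journal of the American Statistical Association*. 2006; 101:1418–1429.

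## APPENDIX A: THEOREMS AND PROOFS

### A.1 Root-n consistency of the kernel PCA estimator

The following statement contains Theorem 1 of Minnier et al. (2015), which assumes $\rho\to1$ and $\tau=o(n^{1/2})$.

**Theorem 1.** *Suppose that (1) holds with a kernel of finite rank. Let $\rho\to1$ in probability and $\tau=O_p(n^{1/2})$, where both may depend on the data. Then, with probability tending to one, $\hat h$ exists and has the form $\hat w^\top\psi$. Moreover, $\|(\hat a,\hat w)-\theta_0\|_2=O_p(n^{-1/2})$ and*

$$
\Big\{\int(\hat h-h)^2\,dP_{\mathbf Z}\Big\}^{1/2}=O_p(n^{-1/2}).
$$

**Proof.** *Step 1: removing the estimated basis.* Let $\mathbf F$ be the $n\times r$ matrix with rows $\psi(\mathbf Z_i)^\top$. Then $\mathbf K_n=\mathbf F\mathbf F^\top/n$ has rank at most $r$. Its nonzero eigenvalues are those of $\mathbf F^\top\mathbf F/n$, which tends to $\Lambda$ by the law of large numbers. Thus $l_r/\operatorname{tr}\mathbf K_n\to\lambda_r/\operatorname{tr}\Lambda>0$ while $1-\rho\to0$, so $r_n=r$ with probability tending to one.

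On this event the matrix $\mathbf V=n^{-1/2}\mathbf F^\top\mathbf U\mathbf D^{-1/2}$ is square, and

$$
\mathbf V^\top\mathbf V=\mathbf D^{-1/2}\mathbf U^\top\mathbf K_n\mathbf U\mathbf D^{-1/2}=I,\qquad
\hat\psi(\mathbf z)=n^{-1/2}\mathbf D^{-1/2}\mathbf U^\top\mathbf F\psi(\mathbf z)=\mathbf V^\top\psi(\mathbf z).
$$

Hence $w=\mathbf V\beta$ is a change of variables with $\|w\|_2=\|\beta\|_2$ and $w^\top\psi=\beta^\top\hat\psi$. In terms of $\theta=(a,w)$ and $x_i=(1,\psi(\mathbf Z_i))$, the criterion (3) is exactly

$$
L(\theta)=\sum_{i=1}^n\ell(Y_i,\theta^\top x_i)-\operatorname{pen}(\theta),\qquad \operatorname{pen}(\theta)=\tau\|w\|_2^2 .
$$

Moving a nonzero $N$-component of $w$ into the intercept shortens $w$ and, almost surely, leaves the likelihood unchanged. It therefore suffices to maximize $L$ over $\Theta$.

*Step 2: a deterministic bound.* This step holds for any vectors $x_i$, any subspace $\Theta$ containing $\theta_0$, and any finite convex penalty. For a unit vector $u\in\Theta$, put $f_u(t)=L(\theta_0+tu)/n$, with right derivative $f_u'$. Define

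$$
R=\|\theta_0\|_2+1,\qquad \mathbf J_n=\frac1n\sum_{i=1}^n g'(R\|x_i\|_2)\,x_ix_i^\top .
$$

Suppose that, for some $0\le\varepsilon<c$,

$$
u^\top\mathbf J_nu\ge c\quad\text{and}\quad f_u'(0)\le\varepsilon\qquad\text{for all unit }u\in\Theta. \tag{A.1}
$$

We claim that $L$ attains its maximum over $\Theta$, and that every maximizer is within $\varepsilon/c$ of $\theta_0$.

The likelihood part of $f_u$ has second derivative $-n^{-1}\sum_i g'\{(\theta_0+tu)^\top x_i\}(u^\top x_i)^2\le0$. For $0\le t\le1$ this is at most $-u^\top\mathbf J_nu$, because $|(\theta_0+tu)^\top x_i|\le R\|x_i\|_2$ and $g'(s)$ is a decreasing function of $|s|$. The penalty part of $f_u$ is concave. Consequently

$$
f_u'(t)\le\varepsilon-c\min(t,1)<0\qquad\text{for all }t>\varepsilon/c .
$$

So $L$ strictly decreases along every ray from $\theta_0$ once the ray leaves the closed ball of radius $\varepsilon/c$. Since $L$ is continuous and the ball is compact, the claim follows.

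*Step 3: verifying (A.1).* We have $0<g'\le1$ and $E\|x_1\|_2^2=1+\operatorname{tr}\Lambda$. The law of large numbers therefore gives $\mathbf J_n\to\mathbf J=E\{g'(R\|x_1\|_2)x_1x_1^\top\}$. If $u=(a,v)\in\Theta$ and $u^\top\mathbf Ju=0$, then $a+v^\top\psi(\mathbf Z)=0$ almost surely. This forces $v\in N\cap N^\perp=\{0\}$, and then $a=0$. Thus $\mathbf J$ is positive definite on $\Theta$, and the first condition in (A.1) holds for a fixed $c>0$ with probability tending to one.

For the second condition, take

$$
\varepsilon=\Big\|\frac1n\sum_{i=1}^n\{Y_i-g(\theta_0^\top x_i)\}x_i\Big\|_2+\frac{2\tau\|w_0\|_2}{n}.
$$

By (1) the summands are independent with mean zero, so the first term has second moment at most $(1+\operatorname{tr}\Lambda)/n$. Hence $\varepsilon=O_p(n^{-1/2})$, and in particular $P(\varepsilon<c)\to1$. Step 2 now gives existence and $\|(\hat a,\hat w)-\theta_0\|_2=O_p(n^{-1/2})$. Finally,

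$$
\int(\hat h-h)^2\,dP_{\mathbf Z}=(\hat w-w_0)^\top\Lambda(\hat w-w_0)=O_p(n^{-1}).\qquad\blacksquare
$$

### A.2 Consistency of gene-set selection

The next statement contains Theorem 2 of Minnier et al. (2015) and also shows that every informative set is retained.

**Theorem 2.** *Suppose that the naive Bayes assumption holds and that each gene-set satisfies the conditions of Theorem 1. If $\tau_2\to\infty$ and $\tau_2=O(n^{1/2})$, then $P(\hat\gamma_{\mathcal A^c}=0)\to1$ and $\hat\gamma_m=1+O_p(n^{-1/2})$ for every $m\in\mathcal A$.*

**Proof.** We first maximize $Q$ under the restriction $\gamma_{\mathcal A^c}=0$, using Step 2 with

$$
\Theta=\mathbb R^{1+|\mathcal A|},\qquad \theta_0=(b_0,1,\dots,1),\qquad \hat x_i=\big(1,\{\hat h^{(m)}(\mathbf Z_i^{(m)})\}_{m\in\mathcal A}\big).
$$

Let $x_i$ now denote the same vector formed from the true $h^{(m)}$, and put $B_i=1+\sum_m\|\psi^{(m)}(\mathbf Z_i^{(m)})\|_2$. Then $\sum_iB_i^2=O_p(n)$ and $\|x_i\|_2\le CB_i$ for a constant $C$. Theorem 1 gives $\|\hat x_i-x_i\|_2\le\delta_nB_i$ for all $i$, with a single $\delta_n=O_p(n^{-1/2})$.

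Given $Y=1$, the variables $h^{(m)}(\mathbf Z^{(m)})$, $m\in\mathcal A$, are independent. They are also non-constant given $Y=1$, by the convention of Section 2 and because $g>0$. Taking conditional variances shows that the coordinates of $x_1$ are linearly independent. In view of (2), the argument of Step 3 verifies (A.1) for the design $x_i$ with $\varepsilon=O_p(n^{-1/2})$. Here the penalty contributes at most $\tau_2M^{1/2}/n$ to $f_u'(0)$.

Replacing $x_i$ by $\hat x_i$ changes both quantities in (A.1) by $O_p(n^{-1/2})$, uniformly in $u$. For $\mathbf J_n$, the reason is that $|g''(s)|\le g'(s)\le e^{-|s|}$, so the map $x\mapsto g'(R\|x\|_2)xx^\top$ is Lipschitz. For the score, the $i$th summand changes by at most $(1+\|\theta_0\|_2\|x_i\|_2)\delta_nB_i$. By Step 2, restricted maximizers exist with probability tending to one, and all lie within $O_p(n^{-1/2})$ of $\theta_0$.

We next remove the restriction. Let $\tilde\theta$ be a restricted maximizer, and let $(\tilde b,\tilde\gamma)$ be its extension by zeros. Put $\tilde p_i=g(\tilde\theta^\top\hat x_i)$ and $p_i=g(\theta_0^\top x_i)$. Then, uniformly in $i$,

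$$
|\tilde p_i-p_i|\le\big(\|\tilde\theta\|_2\,\delta_n+C\|\tilde\theta-\theta_0\|_2\big)B_i=O_p(n^{-1/2})\,B_i .
$$

For $m\notin\mathcal A$, the derivative of the log-likelihood in $\gamma_m$ at $(\tilde b,\tilde\gamma)$ is

$$
S_m=\hat w^{(m)\top}\Big\{\sum_i\psi^{(m)}(\mathbf Z_i^{(m)})(Y_i-p_i)+\sum_i\psi^{(m)}(\mathbf Z_i^{(m)})(p_i-\tilde p_i)\Big\}.
$$

The first sum is $O_p(n^{1/2})$ by (2) and Chebyshev's inequality, and the second is $O_p(n^{-1/2})\sum_iB_i^2=O_p(n^{1/2})$. Since $w_0^{(m)}=0$, Theorem 1 gives $\hat w^{(m)}=O_p(n^{-1/2})$. Thus $S_m=O_p(1)$.

With probability tending to one, therefore, $|S_m|<\tau_2$ for all $m\notin\mathcal A$ and $\tilde\gamma_m>0$ for all $m\in\mathcal A$. On this event, restricted optimality shows that the log-likelihood has derivative $0$ in $b$ and $\tau_2$ in each $\gamma_m$, $m\in\mathcal A$. Bounding the concave log-likelihood by its tangent plane gives, for every $(b,\gamma)$,

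$$
Q(b,\gamma)\le Q(\tilde b,\tilde\gamma)-\sum_{m\notin\mathcal A}(\tau_2-|S_m|)\,|\gamma_m| .
$$

Hence the maximizers of $Q$ are exactly the restricted maximizers, which proves both assertions. $\blacksquare$
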